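# Exponentiated Gradient Algorithms with Imaginary Noise for Inference in Second-Order Structured Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in log-linear models over structured labels is usually tractable only when the score of a label is a sum over its parts. This paper considers second-order models, which subtract from the score a dense positive semidefinite form $\frac12 y^TAy$, and reduces their inference problem to first-order inference in polynomial time. The algorithm is the part-based exponentiated gradient (EG) update of Collins et al. (2008), with purely imaginary Gaussian noise added to the part scores. Without noise, the update converges to a mean-field approximation. With noise, we prove that its expected output gives the true marginals, up to an inverse polynomial error.

Our only assumption on the label set is that its log-partition function remains convex when the scores are given phases smaller than some $\theta$. We show that $\theta$ is a constant for spanning trees, determinantal point processes, all strongly Rayleigh measures, and chains with bounded transition scores. With $m$ parts, the entries of $A$ may be of order $\theta^2/\log m$. Its rank is unrestricted, and its operator norm may be nearly linear in $m$. The algorithm is an instance of the complex Langevin method, for which we know of no earlier polynomial-time guarantee on a general class of interacting models.

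**Keywords:** exponentiated gradient, log-linear models, structured prediction, marginal inference, complex Langevin, strongly Rayleigh measures

## 1. Introduction

In structured prediction a label, such as a sequence or a tree, is assembled from parts. Training a log-linear model requires the marginal probability of every part. For many label sets these marginals can be found by dynamic programming or from a determinant, provided that the model is *first-order*, meaning that parts are scored separately. Scores on pairs of parts defeat these algorithms, and in general make inference NP-hard (McDonald and Satta, 2007). Such models are therefore handled by approximations, such as loopy belief propagation (Smith and Eisner, 2008), whose error is not controlled.

Collins et al. (2008) showed that first-order marginals suffice to minimize negative entropy plus a convex quadratic function of the expected parts. This is the dual of regularized log-linear learning, and their EG algorithms solve it at a linear rate. The same objective is the mean-field approximation to the *second-order* model

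$$p(y)\;\propto\;\pi(y)\exp\Big\{b\cdot y-\tfrac12\,y^TAy\Big\}. \tag{1}$$

Here $y$ is the indicator vector of the parts of a label, $\pi$ is a base weight, and $A$ is positive semidefinite. In this paper we show that a small change to the EG update removes the mean-field error. Our main results are the following:

- If imaginary Gaussian noise is added to the part scores, the EG algorithm computes the marginals and the partition function of Eq. 1 in polynomial time. It accesses the label set only through a first-order inference routine, run on complex inputs.

- The guarantee holds for every label set with a property that we call $\theta$-convexity, and for every $b$. It requires the largest entry of $A$ to be at most a small multiple of $\theta^2/\log m$. No further bound is placed on the rank, trace or operator norm of $A$. A complementary reduction shows that the order of this requirement is the best possible unless NP = RP.

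- Spanning trees and determinantal point processes are $\frac\pi4$-convex. Every strongly Rayleigh measure is $\theta$-convex for an absolute constant $\theta$. Chains with bounded transition scores are $\theta$-convex for a $\theta$ that does not depend on their length.

As an example, take spanning trees with arbitrary edge scores. Choose any collection of edge sets $S$, with each edge in a bounded number of them, and impose the penalty $\beta\sum_S(|y\cap S|-d_S)^2$. Our results give polynomial-time inference for $\beta$ up to order $1/\log m$, however large the sets are.

Section 2 defines the models, and Section 3 gives the algorithm. Section 4 describes the label sets to which it applies. Section 5 proves convergence, and Sections 6 and 7 discuss related work and limitations.

## 2. First-Order and Second-Order Models

This section defines the two inference problems and relates them to the log-linear dual.

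### 2.1 The Inference Problems

There are $m\ge2$ parts. A *label set* is a nonempty set $\mathcal Y\subseteq\{0,1\}^m$ together with weights $\pi(y)>0$. For part scores $s\in\mathbb C^m$ define

$$Z(s)=\sum_{y\in\mathcal Y}\pi(y)e^{s\cdot y},\qquad \mu(s)=\frac{\nabla Z(s)}{Z(s)},\qquad H(s)=\nabla^2\log Z(s).$$

Dot products are bilinear, derivatives are complex derivatives, and $\|\cdot\|$ is the Hermitian norm. For real $s$, the vector $\mu(s)$ holds the first-order marginals and $H(s)$ is their covariance matrix.

We assume an oracle that returns $Z(s)$ and $\mu(s)$. The forward-backward, inside-outside and matrix-tree algorithms all provide one, since they run unchanged over the complex numbers. We assume exact arithmetic and exact Gaussian samples.

Let $b\in\mathbb R^m$ and $A=GG^T$ with $G\in\mathbb R^{m\times m}$. We write $Z_A(b)$ for the normalizing constant in Eq. 1 and $\mu_A(b)=\mathbf E_p[y]$ for the marginals. These are the quantities we wish to compute. The largest magnitude of an entry of $A$ is $|A|_\infty=\max_rA_{rr}$.

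### 2.2 The Log-Linear Dual as a Mean-Field Approximation

For a distribution $u$ on $\mathcal Y$ with mean $\bar u=\sum_yu_y\,y$, let

$$Q(u)=\sum_yu_y\log\frac{u_y}{\pi(y)}-b\cdot\bar u+\tfrac12\bar u^TA\bar u .$$

Suppose that $\mathcal Y$ is the product of the label sets of the training examples, $A$ is the Gram matrix of the part features divided by the regularization constant, and $b$ is $A$ applied to the correct labeling. On product distributions, $Q$ is then the dual objective of Collins et al. (2008) up to a constant. Their batch EG update, written in terms of part scores, is

$$s'=(1-\eta)s+\eta\big(b-A\mu(s)\big). \tag{2}$$

The distribution in Eq. 1 minimizes a different objective, which has $\mathbf E_u[y^TAy]$ in place of $\bar u^TA\bar u$. Thus Eq. 2 ignores the fluctuations of $y$ around its mean.

## 3. Exponentiated Gradient Updates with Imaginary Noise

Figure 1 gives the algorithm. It differs from Eq. 2 by one term.

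---

**Inputs:** Scores $b$, a matrix $A=GG^T$, a learning rate $\eta>0$, a phase bound $\theta$.

**Initialization:** Set $s^0=b$.

**Algorithm:** For $t=1,\dots,T$:

- Draw $\xi_t\sim N(0,I_m)$.
- Set $s^{t}=(1-\eta)s^{t-1}+\eta\big(b-A\mu(s^{t-1})\big)+\mathrm i\sqrt{2\eta}\,G\xi_t$.
- If $\|\operatorname{Im}s^t\|_\infty>\theta/2$, stop and return $\tilde\mu=0$.

**Output:** $\tilde\mu=\operatorname{Re}\mu(s^T)$.

*Figure 1: The EG algorithm with imaginary noise.*

---

The noise is suggested by the Gaussian Fourier transform, which gives

$$Z_A(b)=\mathbf E\,Z(b+\mathrm iG\xi)=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{P(\mathrm i\xi)}d\xi,\qquad P(w)=\tfrac12w\cdot w+\log Z(b+Gw).$$

On real vectors, $P$ has the form of the regularized log-linear primal. Under the substitution $s=b+Gw$, Figure 1 is gradient descent on $P$ with imaginary noise, which is the complex Langevin method of Parisi (1983) and Klauder (1983).

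This identity does not justify the algorithm. The integral can involve exponentially large cancellations, $P$ is singular at the zeros of $Z$, and the iterates leave the contour of integration. Our proof will not use the integral.

## 4. Structured Prediction with the Noisy EG Algorithm

For real $s$, the matrix $H(s)$ is positive semidefinite. We need this property to survive small phases.

**Definition 4.1** *For $0<\theta\le1$, a label set is $\theta$-convex if $Z(s)\ne0$ and $\operatorname{Re}H(s)\succeq0$ whenever $\|\operatorname{Im}s\|_\infty<\theta$.*

The definition is not implied by a termwise bound, since the phase of a single label can be as large as $m\theta$. It nevertheless holds for several standard label sets.

**Lemma 1** *If $Z(s)=\det\big(\sum_re^{s_r}v_rv_r^T\big)$ for vectors $v_r$ spanning $\mathbb R^n$, then the label set is $\frac\pi4$-convex.*

**Proof:** Let $\|\operatorname{Im}s\|_\infty<\pi/4$ and $x\in\mathbb R^m$, and put $L_j=\sum_re^{s_r}x_r^jv_rv_r^T$. Let $\Sigma$ be the closed sector $|\arg z|\le\pi/4$.

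For $u\ne0$, the number $u^*L_0u=\sum_re^{s_r}|v_r\cdot u|^2$ is a nonzero element of $\Sigma$. Hence $L_0$ is invertible. Substituting $L_0u$ for $u$ shows that $u^*L_0^{-1}u\in\Sigma$ for all $u$. Differentiating twice gives

$$x^TH(s)x=\operatorname{tr}(L_0^{-1}S),\qquad S=L_2-L_1L_0^{-1}L_1 .$$

With $u'=-L_0^{-1}L_1u$ we have $u^*Su=\sum_re^{s_r}|v_r\cdot(u'+x_ru)|^2\in\Sigma$.

Each of the complex symmetric matrices $L_0^{-1}$ and $S$ therefore has the form $e^{\mathrm i\pi/4}M_1+e^{-\mathrm i\pi/4}M_2$ with real $M_1,M_2\succeq0$. The trace of their product is a nonnegative combination of $\mathrm i$, $1$ and $-\mathrm i$, so its real part is nonnegative. □

Lemma 1 covers the spanning trees of an undirected graph, by the matrix-tree theorem. It also covers the determinantal point process with $Z(s)=\det(I+\sum_re^{s_r}v_rv_r^T)$, since holding some scores at zero preserves the definition.

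A label set is *strongly Rayleigh* if the polynomial $\sum_y\pi(y)\prod_rz_r^{y_r}$ is nonzero whenever every $z_r$ has positive imaginary part (Borcea et al., 2009). This larger class includes subsets of a fixed size, and determinantal processes conditioned on their size.

**Lemma 2** *Every strongly Rayleigh label set is $10^{-8}$-convex.*

**Proof:** See Appendix A. □

Negative dependence is not necessary. In a *chain*, a label is a sequence of states $l_1,\dots,l_n$, the parts are pairs of a position and a state, and the base weight is $\prod_{j\ge2}\psi_j(l_{j-1},l_j)$.

**Lemma 3** *A chain with $1\le\psi_j\le\Gamma$ for all $j$ is $c\,\Gamma^{-14}$-convex, where $c>0$ is an absolute constant.*

**Proof:** See Appendix B. □

**Lemma 4** *If every label has at most $L$ parts, the label set is $\frac{\pi}{8L}$-convex. A product of $\theta$-convex label sets on disjoint parts is $\theta$-convex.*

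**Proof:** For the first claim, each term of $Z(s)$ has argument smaller than $\pi/8$ in magnitude, and hence so does $Z(s)$. The normalized weights $p_y$ then satisfy $\operatorname{Re}(p_yp_{y'})>0$, and $H=\frac12\sum_{y,y'}p_yp_{y'}(y-y')(y-y')^T$. For the second claim, $Z$ factors and $H$ is block diagonal. □

In particular, the parses of a corpus form a $\theta$-convex label set with $\theta$ independent of the number of sentences.

## 5. Convergence Results

We first state the results, and then prove them in Sections 5.2 to 5.4.

### 5.1 Main Convergence Results

**Theorem 1** *There is an absolute constant $k$ with the following property. Let the label set be $\theta$-convex, let $0<\varepsilon\le\frac12$, and put $\nu=km/(\theta\varepsilon)$. Suppose that $A\succeq0$ and*

$$|A|_\infty\le\frac{\theta^2}{k^2\log\nu}.$$

*Run the algorithm in Figure 1 with $\eta=\nu^{-k}$ and $T=\lceil4\eta^{-1}\log(1/\eta)\rceil$. Then for every $b\in\mathbb R^m$,*

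$$\big\|\mathbf E[\tilde\mu]-\mu_A(b)\big\|_\infty\le\varepsilon\qquad\text{and}\qquad\|\tilde\mu\|_\infty\le5/\theta .$$

*Furthermore, $\log Z_A(b)$ can be estimated to within $\varepsilon$, with probability at least $3/4$, using a number of oracle calls and operations that is polynomial in $\nu$.*

By Hoeffding's inequality, the average of $O(\theta^{-2}\varepsilon^{-2}\log(m/\delta))$ runs is within $2\varepsilon$ of $\mu_A(b)$ with probability $1-\delta$. Lemmas 1 to 3 then give the following.

**Corollary 1** *Fix $d>0$ and $\Gamma\ge1$. There is a $c>0$ such that, for $A\succeq0$ with $|A|_\infty\le c/\log m$ and any $b$, both $\mu_A(b)$ and $\log Z_A(b)$ can be estimated to within $m^{-d}$ in randomized polynomial time. This holds for spanning trees, determinantal point processes, chains with $1\le\psi_j\le\Gamma$, and any strongly Rayleigh label set given by its oracle.*

Pair marginals are available as well, from the identity

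$$\mu_A(b+e_r)\,\big(1+(e-1)\mu_A(b)_r\big)=\mu_A(b)+(e-1)\,\mathbf E_p[y_r\,y],$$

where $e_r$ is a coordinate vector. We can therefore estimate the gradient of the log-likelihood with respect to both $b$ and $A$. The log-likelihood is concave and the admissible matrices form a convex set, so these models can be trained by projected gradient methods.

The hypothesis on $A$ cannot be weakened by more than a constant factor.

**Proposition 1** *There is an absolute constant $C$ such that estimating $\log Z_A(0)$ to within $1$ is NP-hard for spanning trees of multigraphs and rational $A\succeq0$ with $|A|_\infty\le C/\log m$.*

**Proof:** See Appendix D. □

Replacing each part by $L$ copies that always occur together divides $\theta$ by $L$ and $|A|_\infty$ by $L^2$. The factor $\theta^2$ is therefore also needed.

The proof of Theorem 1 has three steps. We first show that the update is a contraction, which keeps the phases small. We then show that averages over its output obey the reweighting rule that averages against a density $e^P$ would obey. Finally, we use that rule to construct a surrogate partition function, and prove that it agrees with $Z_A$.

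### 5.2 Potentials and Contraction

Throughout, $k$ is sufficiently large and $a=|A|_\infty\le1$. The notation $O(x)$ hides an absolute constant, and $O^*(x)$ denotes a quantity of size at most $\nu^Cx$ for an absolute constant $C$. Neither constant depends on $k$. Since $\eta=\nu^{-k}$ and $\nu\ge4k$, a fixed positive power of $\eta$ outweighs any $O^*(1)$ factor.

Because $y_r\in\{0,1\}$, we have

$$Z(s+\zeta e_r)=Z(s)\big(1+(e^\zeta-1)\mu_r(s)\big). \tag{3}$$

If $\|\operatorname{Im}s\|_\infty\le3\theta/4$, the left side is nonzero for $|\operatorname{Im}\zeta|<\theta/4$. The corresponding values of $e^\zeta-1$ cover the open disc of radius $\sin(\theta/4)\ge\theta/5$. Hence $\|\mu(s)\|_\infty\le5/\theta$ and $\|G^T\mu(s)\|\le\nu$. By Cauchy's estimate, $H(s)=O^*(1)$ when $\|\operatorname{Im}s\|_\infty\le\theta/2$.

Let $K$ be the branch of $\log Z$ on $\{\|\operatorname{Im}s\|_\infty<\theta\}$ that is real on $\mathbb R^m$. A *potential* is a function

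$$P_{s,\lambda}(w)=\tfrac12w\cdot w+K(s+\lambda Gw),\qquad s\in\mathbb R^m,\ \lambda\in[0,1].$$

Every potential is holomorphic near the compact convex set

$$\Omega=\big\{w\in\mathbb C^m:\ \|\operatorname{Im}Gw\|_\infty\le\theta/2,\ \|w\|\le\nu^2\big\}.$$

Let $\Pi$ be the Euclidean projection onto $\Omega$. The *depth* of a point is its distance from the complement of $\Omega$.

A *schedule* is a deterministic sequence of at most $2T$ potentials $P_1,P_2,\dots$. It defines random steps and iterates by

$$\Phi_t(w)=\Pi\big(w-\eta\nabla P_t(w)+\mathrm i\sqrt{2\eta}\,\xi_t\big),\qquad w_0=0,\quad w_t=\Phi_t(w_{t-1}).$$

When the schedule consists of $T$ copies of $P$, we write $\langle f\rangle_P=\mathbf Ef(w_T)$.

**Lemma 5** *For any schedule, each $\Phi_t$ is $\sqrt{1-\eta}$-Lipschitz on $\Omega$, and $w_t$ has the same law as its complex conjugate. With probability at least $1-\eta^4$, every iterate has depth greater than $4$.*

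**Proof:** For $w,w'\in\Omega$ we have $\nabla P(w)-\nabla P(w')=M(w-w')$, where $M$ is the average of $I+\lambda^2G^THG$ along the segment. The matrix $M$ is symmetric, so its Hermitian part is $\operatorname{Re}M\succeq I$. Also $\eta\|M\|^2\le1$. Therefore

$$\|I-\eta M\|^2\le1-2\eta+\eta^2\|M\|^2\le1-\eta .$$

The first claim follows because $\Pi$ is nonexpansive. Negating all the $\xi_t$ conjugates all the iterates, which gives the second claim.

If the noise is changed from $\xi$ to $\xi'$, then $w_t$ moves by at most

$$\sqrt{2\eta}\sum_{j\le t}(1-\eta)^{(t-j)/2}\|\xi_j-\xi'_j\|\le\sqrt2\,\|\xi-\xi'\| .$$

An $L$-Lipschitz real function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2L^2}$. Each coordinate of $\operatorname{Im}Gw_t$ has mean zero and is $\sqrt{2a}$-Lipschitz. Its magnitude thus exceeds $\theta/4$ with probability at most $2e^{-\theta^2/64a}\le2\nu^{-k^2/64}$.

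Next, $\nabla P(w)=w+\lambda G^T\mu$ and $0\in\Omega$, so

$$\mathbf E\|w_t\|^2\le(1-\eta)\mathbf E\|w_{t-1}\|^2+\eta\nu^2+2\eta m .$$

This gives $\mathbf E\|w_t\|\le2\nu$, and concentration gives $\Pr\{\|w_t\|>\nu^2/2\}\le e^{-\nu^3}$. Outside these events the depth of $w_t$ is at least $5$, since $5\sqrt a\le\theta/4$. A union bound over coordinates and times completes the proof. □

We will also use that $(1-\eta)^{T/2}\le\eta^2$.

### 5.3 Integration by Parts and Reweighting

The projection is not holomorphic, so we must keep track of where it is inactive. Fix a schedule. Call a point *$\rho$-safe at time $t$* if it, and all of its successive images under $\Phi_{t+1},\Phi_{t+2},\dots$, have depth greater than $\rho$. This property depends only on the noise after time $t$.

The steps are nonexpansive, so a point within distance $\rho'\le\rho$ of a $\rho$-safe point is $(\rho-\rho')$-safe. The $0$-safe points form an open set on which no later projection is active. On that set, all later iterates are holomorphic functions of the starting point.

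For a potential $P$ and a holomorphic vector field $X$, define

$$\mathcal DX=\operatorname{div}X+X\cdot\nabla P=e^{-P}\operatorname{div}(e^PX).$$

**Lemma 6** *Consider a schedule whose first $T$ potentials equal $P$, and let $\Theta$ be the composition of its remaining steps. Let $q$ and $f$ be holomorphic near $\Omega$ and $O^*(1)$ on $\Omega$, and put $X=q\,\nabla(f\circ\Theta)$. Then*

$$\mathbf E\big[\mathcal DX(w_T)\,;\ w_T\text{ is $2$-safe at time }T\big]=O^*\big(\eta^{1/2}\log(1/\eta)\big).$$

**Proof:** See Appendix C. □

Taking $q=1$, $f(w)=v\cdot w$ and no remaining steps gives

$$\langle v\cdot\nabla P\rangle_P=O(\eta^{1/3})\qquad\text{for }\|v\|\le m. \tag{4}$$

The main consequence of Lemma 6 is a relation between the averages for two different potentials.

**Lemma 7** *Let $P$ and $P'$ be potentials with $|P'-P|\le1$ on $\Omega$, and put $q=e^{P'-P}$. If $f$ is holomorphic near $\Omega$ and $|f|\le2$ on $\Omega$, then*

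$$\langle qf\rangle_P=\langle q\rangle_P\,\langle f\rangle_{P'}+O(\eta^{1/3}).$$

**Proof:** Let $f_j(w)$ be the expected value of $f$ after $j$ steps with potential $P'$, started at $w$. Fix $j<T$, and consider the schedule with $T$ copies of $P$ followed by $j$ copies of $P'$. Put $F=f\circ\Theta$, and let $\Phi'$ be one more independent step with potential $P'$. Then

$$\langle q(f_{j+1}-f_j)\rangle_P=\mathbf E\Big[q(w_T)\big(F(\Phi'(w_T))-F(w_T)\big)\Big].$$

Suppose that $w=w_T$ is $2$-safe at time $T$, which fails with probability at most $\eta^4$. Then $F$ is bounded on $\Omega$ and holomorphic within distance $2$ of $w$. Thus $F(\Pi(w+\delta))$ differs from the second-order Taylor polynomial of $F$ at $w$ by $O^*(\|\delta\|^3)$, for every $\delta$.

Substitute $\delta=-\eta\nabla P'(w)+\mathrm i\sqrt{2\eta}\,\xi$ and average over $\xi$. With $\Delta=\sum_r\partial_r^2$, this gives

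$$\mathbf E_\xi F(\Phi'(w))-F(w)=-\eta\,(\Delta F+\nabla P'\cdot\nabla F)(w)+O^*(\eta^{3/2}).$$

Since $\nabla q=q(\nabla P'-\nabla P)$, we have $q(\Delta F+\nabla P'\cdot\nabla F)=\mathcal D(q\nabla F)$. Lemma 6 now shows that $\langle q(f_{j+1}-f_j)\rangle_P=O^*(\eta^{3/2}\log(1/\eta))$. Summing over $j<T$ gives

$$\langle qf\rangle_P=\langle qf_T\rangle_P+O^*\big(\eta^{1/2}\log^2(1/\eta)\big).$$

Finally, run $T$ steps with potential $P'$ from $w\in\Omega$ and from $0$, using the same noise. The endpoints are within $\eta^2\nu^2$ of each other, and the second has depth greater than $4$ with probability at least $1-\eta^4$. Cauchy's estimate for $\nabla f$ gives $f_T(w)=\langle f\rangle_{P'}+O^*(\eta^2)$, uniformly in $w$. □

### 5.4 Identifying the Limit

If $|P'-P|\le\frac12$ on $\Omega$, then $\langle e^{P'-P}\rangle_P$ is real by conjugation symmetry, and lies in $[\frac12,2]$. Denote its logarithm by $\ell(P,P')$. Applying Lemma 7 with $f=e^{P''-P'}$ gives

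$$\ell(P,P'')=\ell(P,P')+\ell(P',P'')+O(\eta^{1/3})\qquad\text{if }|P'-P|,\ |P''-P'|\le\tfrac14 . \tag{5}$$

Put $J=\lceil\nu^8\rceil$ and $\gamma=\theta/30$. On $\Omega$ we have $|\partial_\lambda P_{s,\lambda}|=|w\cdot G^T\mu|\le\nu^3$, so changing $\lambda$ by $1/J$ changes a potential by at most $\nu^3/J$. By Eq. 3, changing one coordinate of $s$ by $\pm\gamma$ changes it by at most $\frac14$. For real $s$ define

$$\hat Z(s)=Z(s)\exp\sum_{j=0}^{J-1}\ell\big(P_{s,j/J},P_{s,(j+1)/J}\big),\qquad\hat\mu(s)=\big\langle\mu(s+Gw)\big\rangle_{P_{s,1}} .$$

Call $s$ *decisive* if a single label contributes all but a fraction $e^{-\nu^4}$ of $Z(s)$.

**Lemma 8** *The following hold for every real $s$.*

*(a) Both $\hat Z(s)$ and $Z_A(s)$ are within a factor $e^{2\nu^3}$ of $Z(s)$.*

*(b) $\hat Z(s\pm\gamma e_r)=\hat Z(s)\,\big(1+(e^{\pm\gamma}-1)\hat\mu_r(s)\big)\,e^{O(J\eta^{1/3})}$.*

*(c) If $s$ is decisive, then $\hat Z(s)=Z_A(s)(1+O(\nu^{-2}))$.*

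**Proof:** (a) Each of the $J$ terms has magnitude at most $2\nu^3/J$, and $0\le y^TAy\le m^2$.

(b) Let $s'=s\pm\gamma e_r$. We can pass from $P_{s,j/J}$ to $P_{s',(j+1)/J}$ by changing $s$ first or by changing $\lambda$ first. Apply Eq. 5 to both routes, subtract, and sum over $j$. The terms that change $s$ telescope, and $\ell(P_{s,0},P_{s',0})=K(s')-K(s)$. We obtain

$$\log\hat Z(s')-\log\hat Z(s)=\ell(P_{s,1},P_{s',1})+O(J\eta^{1/3}).$$

By Eq. 3, the first term on the right equals $\log\big(1+(e^{\pm\gamma}-1)\hat\mu_r(s)\big)$.

(c) Let $y$ be the dominant label and $v=G^Ty$. On $\Omega$ we have $\|Gw\|_1\le\nu^3$, so adding $\lambda Gw$ to $s$ changes the ratio of any two terms of $Z$ by a factor of modulus at most $e^{\nu^3}$. Hence $\|\mu(s+\lambda Gw)-y\|_\infty\le\eta$, and

$$\nabla P_{s,\lambda}=w+\lambda v+O^*(\eta),\qquad\partial_\lambda P_{s,\lambda}=v\cdot w+O^*(\eta).$$

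Eq. 4 now gives $\langle v\cdot w\rangle_{P_{s,\lambda}}=-\lambda\|v\|^2+O(\eta^{1/3})$. Expanding the exponential and the logarithm, the $j$th term in the definition of $\hat Z$ is

$$-\frac{j\|v\|^2}{J^2}+O\Big(\frac{\eta^{1/3}}J+\frac{\nu^6}{J^2}\Big).$$

These terms sum to $-\frac12y^TAy+O(\nu^{-2})$. Since $s$ is decisive, we also have $\log Z_A(s)=K(s)-\frac12y^TAy+O(\eta)$. □

Part (b) says that $\hat Z$, like $Z_A$, is nearly affine in each $e^{s_r}$. Part (c) says that the two functions agree where one label dominates. A random walk carries this agreement to every $b$.

**Proof of Theorem 1:** Let $\sigma$ equal $\gamma$ with probability $1/(1+e^\gamma)$, and $-\gamma$ otherwise. Then

$$\mathbf Ee^{\sigma}=1,\qquad\mathbf Ee^{\sigma/2}=1/\cosh(\gamma/2)\le e^{-1/\nu^2}.$$

Let $h\in\mathbb R^m$ have independent coordinates, each a sum of $N=\lceil\nu^7\rceil$ independent copies of $\sigma$. Clearly $\mathbf EZ_A(b+h)=Z_A(b)$. Applying Lemma 8(b) once for each of the $mN$ copies gives

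$$\mathbf E\hat Z(b+h)=\hat Z(b)\,e^{O(mNJ\eta^{1/3})}=\hat Z(b)\big(1+O(\nu^{-2})\big).$$

Let $\mathcal B$ be the event that $b+h$ is not decisive, and write $\omega_y=\pi(y)e^{(b+h)\cdot y}$. The sum of all the $\omega_y$ except the largest is at most $\sum_{y\ne y'}\sqrt{\omega_y\omega_{y'}}$. On $\mathcal B$ it is also at least $e^{-\nu^4}Z(b+h)$. Distinct labels differ in some part, so $\mathbf E\sqrt{\omega_y\omega_{y'}}\le Z(b)e^{-N/\nu^2}$. Hence

$$\mathbf E\big[Z(b+h);\mathcal B\big]\le4^me^{\nu^4-\nu^5}Z(b).$$

By Lemma 8(a), the event $\mathcal B$ contributes at most $\nu^{-2}Z_A(b)$ to each of $\mathbf E\hat Z(b+h)$ and $\mathbf EZ_A(b+h)$. Outside $\mathcal B$, Lemma 8(c) applies. We conclude that

$$\hat Z(b)=Z_A(b)\big(1+O(\nu^{-2})\big)\qquad\text{for every }b\in\mathbb R^m. \tag{6}$$

Now $Z_A$ and $\mu_A$ satisfy Eq. 3 exactly. Comparing this with Lemma 8(b), and using Eq. 6 at $b$ and at $b+\gamma e_r$, gives

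$$|\hat\mu_r(b)-\mu_A(b)_r|=O(\nu^{-2}/\gamma)\le\varepsilon/2 .$$

By Lemma 5, with probability at least $1-\eta^4$ no projection is active in the $T$ steps with potential $P_{b,1}$. In that case the iterates of Figure 1 are $s^t=b+Gw_t$. The output is always bounded by $5/\theta$, so $\|\mathbf E\tilde\mu-\hat\mu(b)\|_\infty\le10\eta^4/\theta\le\varepsilon/2$. This proves the claim about marginals.

For the partition function, note that $\hat Z(b)/Z(b)$ is a product of $J$ averages of ratios $Z(b+\lambda'Gw)/Z(b+\lambda Gw)$. Each ratio has modulus at most $2$, and each average is at least $\frac12$. Estimate each average by independent runs without projection, taking real parts and returning $1$ from any run that leaves $\Omega$. The bias is $O(\eta^4)$. By Hoeffding's inequality, polynomially many runs give all $J$ averages to within $\varepsilon/(10J)$ with probability $3/4$. Eq. 6 completes the proof. □

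## 6. Related Work

EG updates were introduced by Kivinen and Warmuth (1997). Their part-based form is due to Bartlett et al. (2005) and Collins et al. (2008), and Koo et al. (2007) combined them with the matrix-tree theorem. That work concerns learning with first-order models.

The complex Langevin method is due to Parisi (1983) and Klauder (1983). Applying it to the Gaussian transform of a repulsive interaction is established practice in polymer physics (Fredrickson et al., 2002), so our contribution is the guarantee rather than the dynamics. The method can converge to wrong answers, and its usual justification assumes that certain boundary terms vanish (Aarts et al., 2010). Even exact integration-by-parts identities do not determine the answer, because other contours satisfy them too (Salcedo and Seiler, 2019). Section 5.4 removes this ambiguity for our models. Sjöstrand and Wang (1999) used convexity of complex potentials for a different purpose, in the study of random Schrödinger operators.

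For independent binary variables, Eq. 1 is an Ising model, and the usual tool is Glauber dynamics. It mixes rapidly when the spectrum of the interaction lies in a short interval (Eldan et al., 2022). Koehler et al. (2022) allow a negative semidefinite part, correcting a mean-field solution by rejection sampling at a cost exponential in the trace. Anari et al. (2024) treat a large negative eigenvalue in the all-ones direction. Mikulincer and Sohn (2025) treat a general one, which in our notation is a rank-one $A$ with $|A|_\infty\le m^{-\delta}$. Guo et al. (2026) use an Ising model for vector balancing, and prove spectral gaps for antiferromagnetic spin systems under eigenvalue conditions.

Theorem 1 differs from these results in that it uses no Markov chain on labels, and the label set need not be a product. For spanning trees with a general dense $A$, the earlier techniques known to us require bounded operator norm, logarithmic trace or bounded rank.

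Zero-free regions underlie the interpolation method of Barvinok (2016). The first half of Definition 4.1 is the sector stability of Alimohammadi et al. (2021). We assume it only for the first-order model, and never locate the zeros of $Z_A$.

Several of our steps adapt known ideas. Lemma 6 is a complex, discrete form of the commutation relation of Bakry and Émery (1985). Lemma 7 follows the generator approach to Stein's method (Barbour, 1990). The random walk in Section 5.4 is a form of stochastic localization (Eldan, 2013). Proposition 1 uses two-phase gadgets, as do Sly (2010) and Galanis et al. (2024), and its periodic potential is the one familiar from integer-valued Gaussian fields (Göpfert and Mack, 1982).

## 7. Conclusion

We have shown that imaginary noise turns the EG algorithm from a mean-field method into a provably accurate inference method for dense second-order models. The only property of the label set that matters is convexity of its log-partition function under small phases.

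The result has limitations. The exponent in the running time is large, we have not optimized the constants, and we report no experiments. Directed trees and context-free parses are covered only through Lemma 4, where $\theta$ decreases with sentence length. It would be interesting to know whether an online version of the update is faster, as it is for learning, and whether Lemma 2 holds with $\theta=\pi/4$.

## Appendix A. Strongly Rayleigh Label Sets - Proof of Lemma 2

We use two published results.

1. Every strongly Rayleigh measure on $m$ parts is the projection of a strongly Rayleigh measure on $2m$ parts whose labels all have the same size (Borcea et al., 2009, Theorem 4.2).
2. Let $p(t,\alpha,\beta)$ be a real homogeneous polynomial with $p(1,0,0)=1$ that is real-rooted in $t$ for all real $\alpha,\beta$. Then $p=\det(tI+\alpha X+\beta Y)$ for real symmetric $X,Y$ (Helton and Vinnikov, 2007; Lewis et al., 2005).

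By the first result we may assume that $g(z)=\sum_y\pi(y)\prod_rz_r^{y_r}$ is homogeneous. Then $g\ne0$ whenever all $z_r$ lie in the open right half-plane, so $Z(s)\neq0$ for $\|\operatorname{Im}s\|_\infty<\pi/2$. Also $H(s)\mathbf 1=0$. Real scores can be absorbed into $\pi$. It therefore suffices to assume $g(\mathbf 1)=1$ and consider purely imaginary $s$.

**Interaction between two sets.** For disjoint sets of parts $L,U$, put $c(L,U)=-\mathbf 1_L^TH(0)\mathbf 1_U$. Let $z_L$ denote $z$ with its entries outside $L$ set to zero. On the open unit polydisc define

$$E(z)=\log g(\mathbf 1+z_L+z_U)-\log g(\mathbf 1+z_L)-\log g(\mathbf 1+z_U)=\sum_{n\ge2}E_n(z),$$

where $E_n$ is homogeneous of degree $n$.

For $u\in[0,1]^m$, the second result gives $g(t\mathbf 1+\alpha u_L+\beta u_U)=\det(tI+\alpha X+\beta Y)$. The eigenvalues of $X$ are the roots of $g(t\mathbf 1-u_L)$, which lie in $[0,1]$. The same holds for $Y$. Expanding the logarithm of the determinant,

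$$E_n(u)=\frac{(-1)^{n-1}}n\operatorname{tr}\big[(X+Y)^n-X^n-Y^n\big].$$

The case $n=2$ shows that $\operatorname{tr}XY=-u_L^TH(0)u_U$. Thus the off-diagonal entries of $H(0)$ are nonpositive, and $\operatorname{tr}XY\le c(L,U)$.

The trace of a word containing both letters has the form $\operatorname{tr}(X^{1/2}Y^{1/2}\,W\,Y^{1/2}X^{1/2}\,W')$ with $\|W\|,\|W'\|\le1$. By Cauchy-Schwarz its magnitude is at most $\operatorname{tr}XY$. Hence $|E_n(u)|\le2^nc(L,U)$.

The symmetric multilinear form of $E_n$ is $\frac1{n!}\sum_{I\subseteq[n]}(-1)^{n-|I|}E_n(\sum_{j\in I}u_j)$. On vectors $u_j\in[0,1]^m$ it is therefore at most $(4e)^nc(L,U)$ in magnitude. Splitting a complex vector into its four nonnegative components gives $|E_n(z)|\le(44\|z\|_\infty)^nc(L,U)$. Putting $z_r=e^{\zeta_r}-1$ and summing, we obtain

$$|K(\zeta_L+\zeta_U)-K(\zeta_L)-K(\zeta_U)|\le c(L,U)\qquad\text{for }\|\zeta\|_\infty\le1/100. \tag{7}$$

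**From sets to vectors.** Fix $x\in\mathbb R^m$, and let $L_t=\{r:x_r\le t\}$ and $U_t=\{r:x_r>t\}$. Every symmetric $M$ with $M\mathbf 1=0$ satisfies

$$x^TMx=-\sum_{x_r<x_{r'}}M_{rr'}(x_{r'}-x_r)^2=-2\iint_{t<t'}\mathbf 1_{L_t}^TM\mathbf 1_{U_{t'}}\,dt\,dt'. \tag{8}$$

For real $v$ with $\|v\|_\infty\le1$, expand $H(\beta v)=\sum_j\beta^jH_j(v)$. Each $H_j$ is homogeneous of degree $j$, and $H_j(v)\mathbf 1=0$.

Fix $j\ge1$ and $t<t'$, and divide $(t,t']$ into $j+1$ equal intervals $(t_l,t_{l+1}]$. For $I\subseteq\{0,\dots,j\}$, obtain $v^I$ from $v$ by zeroing every $v_r$ for which $x_r$ lies in an interval indexed by $I$. A monomial of degree $j$ misses at least one interval, so

$$\sum_I(-1)^{|I|}H_j(v^I)=0 .$$

If $l\in I$, then $v^I$ is supported on $L_{t_l}\cup U_{t_{l+1}}$. Apply Eq. 7 to these two sets, with $\zeta=\alpha\mathbf 1_{L_t}+\alpha'\mathbf 1_{U_{t'}}+\beta v^I$. The coefficient of $\alpha\alpha'\beta^j$ in the function bounded there is $\mathbf 1_{L_t}^TH_j(v^I)\mathbf 1_{U_{t'}}$. Cauchy's estimate bounds it by $200^{j+2}c(L_{t_l},U_{t_{l+1}})$. Since $v^\emptyset=v$, it follows that

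$$\big|\mathbf 1_{L_t}^TH_j(v)\mathbf 1_{U_{t'}}\big|\le2^j\,200^{j+2}\sum_{l=0}^jc(L_{t_l},U_{t_{l+1}}).$$

The map $(t,t')\mapsto(t_l,t_{l+1})$ is a linear bijection of the half-plane $t<t'$, with Jacobian $1/(j+1)$. Integrating, and applying Eq. 8 to both $H_j(v)$ and $H(0)$, gives

$$|x^TH_j(v)x|\le(j+1)^2\,2^j\,200^{j+2}\,x^TH(0)x\le4\cdot10^4\cdot1600^j\,x^TH(0)x .$$

For $|\beta|\le10^{-8}$, the terms with $j\ge1$ contribute at most $0.65\,x^TH(0)x$. Hence $\operatorname{Re}x^TH(\beta v)x\ge0$. □

## Appendix B. Chains - Proof of Lemma 3

Fix real scores $s$ and put $\kappa=\Gamma^{-2}$. The first-order model is a Markov chain with transition matrices $M_j$, where every row of $M_1$ is the initial distribution. Any two rows of $M_j$ agree entrywise to within a factor $1/\kappa$. For a complex function $f$ of a state, let $\operatorname{osc}f=\max|f(l)-f(l')|$. Then $\operatorname{osc}(M_jf)\le(1-\kappa)\operatorname{osc}f$.

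Let $\zeta$ be complex with $\|\zeta\|_\infty\le c_0\kappa^2$, where $c_0$ is a small absolute constant, and let $\zeta_j$ be its block at position $j$. Define $f_n=0$ and $f_{j-1}=\log M_je^{\zeta_j+f_j}$. When $\operatorname{osc}f$ is small, $M_je^f$ is nonzero and has a logarithm equal to $M_jf+O((\operatorname{osc}f)^2)$. Backward induction gives $\operatorname{osc}(\zeta_j+f_j)\le4c_0\kappa$, because

$$(1-\kappa)4c_0\kappa+O(c_0^2\kappa^2)+2c_0\kappa^2\le4c_0\kappa .$$

Thus $Z(s+\zeta)=Z(s)e^{f_0}\ne0$. The normalized weights at $s+\zeta$ form a chain with complex transition matrices

$$\tilde M_j(l,l')=M_j(l,l')\,e^{\zeta_j(l')+f_j(l')-f_{j-1}(l)}=M_j(l,l')\big(1+O(c_0\kappa)\big),$$

whose rows sum to one. Consequently

$$\operatorname{osc}(\tilde M_jf)\le(1-\kappa/2)\operatorname{osc}f,\qquad\|\tilde M_jf\|_\infty\le\|f\|_\infty+O(c_0\kappa)\operatorname{osc}f .$$

Summing a geometric series shows that any product of consecutive $\tilde M_j$ at most doubles the supremum norm. Also $\|\tilde M_jf\|_\infty\le2\kappa^{-1}\mathbf E|f(l_j)|$, where $\mathbf E$ refers to the real chain. The complex expectation of $f(l_j)$ therefore has modulus at most $4\kappa^{-1}\mathbf E|f(l_j)|$.

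For real $x$ write $x\cdot y=\sum_jx_j(l_j)$. We may assume that each term has mean zero in the real chain, and we denote its variance by $\sigma_j^2$. For $j<j'$, the function $\tilde M_{j+1}\cdots\tilde M_{j'}x_{j'}$ has oscillation $O(\kappa^{-1})(1-\kappa/2)^{j'-j}\sigma_{j'}$. The complex covariance of terms $j$ and $j'$ is then $O(\kappa^{-2})(1-\kappa/2)^{j'-j}\sigma_j\sigma_{j'}$, and this bound also holds for $j=j'$. Hence

$$|x^TH(s+\zeta)x|=O(\kappa^{-3})\sum_j\sigma_j^2 .$$

In the real chain, the positions of one parity are independent given the others, and each conditional law is at least $\kappa^2$ times the marginal. So $x^TH(s)x\ge\frac12\kappa^2\sum_j\sigma_j^2$. The Schwarz lemma now gives

$$\big|x^T(H(s+\zeta)-H(s))x\big|=O\big(\kappa^{-7}\|\zeta\|_\infty\big)\,x^TH(s)x ,$$

which proves the lemma. □

## Appendix C. Integration by Parts - Proof of Lemma 6

We pull $X$ back along the trajectory. This makes it exponentially small, and we show that it almost preserves the expectation of $\mathcal DX$.

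Write $\partial$ for a Jacobian matrix. For $0\le t\le T$ let $\Psi_t=\Phi_T\circ\dots\circ\Phi_{t+1}$. On the points that are $0$-safe at time $t$, define the holomorphic field

$$X_t=(\partial\Psi_t)^T\,(X\circ\Psi_t).$$

On $1$-safe points we have $X_t=O^*((1-\eta)^{(T-t)/2})$, by Lemma 5 and Cauchy's estimate for $\nabla f$. On $2$-safe points the same bound holds for its first and second derivatives. Similarly, the derivatives of $P$ of orders one to four are $O^*(1)$ at depth greater than $1$.

Let $D_t(w)=\mathcal DX_t(w)$ if $w$ is $2$-safe at time $t$, and $D_t(w)=0$ otherwise. Then $D_t=O^*(1)$ and $D_0=O^*(\eta^2)$. The quantity in the lemma is $\mathbf ED_T(w_T)$. It therefore suffices to show, for $1\le t\le T$, that

$$\mathbf E\big[D_t(w_t)-D_{t-1}(w_{t-1})\big]=O^*(\eta^{3/2}). \tag{9}$$

Condition on all the noise except $\xi=\xi_t$. This fixes $w=w_{t-1}$ and the field $V=X_t$. Lemma 5, applied to the schedule with step $t$ deleted, shows that $w$ is $4$-safe at time $t$ with probability at least $1-\eta^4$. This event does not depend on $\xi$, and we may assume that it holds.

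Put $M=\nabla^2P(w)$ and $\delta=-\eta\nabla P(w)+\mathrm i\sqrt{2\eta}\,\xi$, and suppose first that $\|\delta\|\le1$. Then $w_t=w+\delta$ is $3$-safe at time $t$, and $w$ is $3$-safe at time $t-1$. Near $w$ the chain rule gives $X_{t-1}=(I-\eta\nabla^2P)(V\circ\Phi_t)$. Hence

$$\operatorname{div}X_{t-1}(w)=\operatorname{tr}\big[(I-\eta M)^2\,\partial V(w+\delta)\big]-\eta\,\nabla\Delta P(w)\cdot V(w+\delta),$$

and so

$$D_t(w_t)-D_{t-1}(w)=\operatorname{tr}\big[(2\eta M-\eta^2M^2)\,\partial V(w+\delta)\big]+V(w+\delta)\cdot B,$$

where $B=\nabla P(w+\delta)-(I-\eta M)\nabla P(w)+\eta\nabla\Delta P(w)$. Taylor expansion at $w$ gives

$$B=\mathrm i\sqrt{2\eta}\,M\xi+\eta\big(\nabla\Delta P-\nabla^3P[\xi,\xi]\big)+O^*\big(\eta^{3/2}(1+\|\xi\|)^3\big),$$

$$V(w+\delta)=V+\mathrm i\sqrt{2\eta}\,(\partial V)\xi+O^*\big(\eta(1+\|\xi\|)^2\big).$$

Up to a remainder $O^*(\eta^{3/2}(1+\|\xi\|)^5)$, the difference $D_t(w_t)-D_{t-1}(w)$ therefore equals

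$$\mathrm i\sqrt{2\eta}\;V\cdot M\xi\;+\;\eta\,V\cdot\big(\nabla\Delta P-\nabla^3P[\xi,\xi]\big)\;+\;2\eta\big(\operatorname{tr}[M\,\partial V]-\xi^TM(\partial V)\xi\big). \tag{10}$$

The same remainder bound holds when $\|\delta\|>1$. Indeed, both the difference and Eq. 10 are $O^*((1+\|\xi\|)^2)$, while $1<\|\delta\|^3=O^*(\eta^{3/2}(1+\|\xi\|)^3)$.

Each of the three terms in Eq. 10 has mean zero over $\xi$. This proves Eq. 9. □

## Appendix D. Hardness - Proof of Proposition 1

We reduce from MAX-CUT. Take a graph with $n$ vertices, $n$ large, and edge set $E$. Let $B$ be its adjacency matrix plus $n^2I$, so that $(n^2-n)I\preceq B\preceq2n^2I$. The minimum of $x^TBx$ over sign vectors is

$$\mathrm{OPT}=n^3+2|E|-4\,\mathrm{maxcut}\le n^3 .$$

This is also the minimum over all vectors of odd integers, since any other such vector has $\|x\|^2\ge n+8$.

Let $N=2n^{12}+1$. Choose a rational $a=\Theta(1/\log n)$ such that $\omega=e^{-\pi^2/2a}$ lies in $[1/n,2/n]$. Take a path with $nN^2$ doubled edges, so that $m=2nN^2$. Its spanning trees correspond to vectors $\sigma$ of $nN^2$ signs, each sign being the difference of two part indicators. Give each vertex $u$ of the graph $N$ groups of $N$ signs, with group sums $z_{u1},\dots,z_{uN}$. Define $A$ by the form

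$$\min_{x\in\mathbb R^n}\Big[a\sum_{u,j}(z_{uj}-x_u)^2+n^2x^TBx\Big].$$

This is a rational positive semidefinite quadratic form in $\sigma$, and hence in $y$. Taking $x=0$ shows that $|A|_\infty\le a=O(1/\log m)$.

Let $p$ be the law of a sum of $N$ uniform signs, and define

$$W(x)=\sum_{z\text{ odd}}e^{-a(z-x)^2/2},\qquad\phi(x)=\frac{\sum_zp(z)e^{-a(z-x)^2/2}}{p(1)W(1)} .$$

By Gaussian integration, $Z_A(0)$ is an efficiently computable multiple of

$$\mathcal I=\int_{\mathbb R^n}e^{-n^2x^TBx/2}\prod_u\phi(x_u)^N\,dx .$$

Let $d(x)$ be the distance from $x$ to the odd integers. Poisson summation gives $W(x)\propto1+2\sum_{j\ge1}\omega^{j^2}\cos(\pi jd(x))$, and therefore

$$1-d(x)^2\le W(x)/W(1)\le1-d(x)^2/n .$$

Ratios of binomial coefficients give $1-z^2/2N\le p(z)/p(1)\le1$ for all odd $z$. Thus $\phi(x)\le e^{-d(x)^2/n}$ for all $x$, and $\phi(x)\ge(1-d(x)^2)(1-O(1/(aN)))$ for $|x|\le2$.

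For a lower bound on $\mathcal I$, integrate over a cube of side $N^{-1/2}$ around an optimal sign vector. This gives $\log\mathcal I\ge-\frac12n^2\,\mathrm{OPT}-O(n\log n)$.

For an upper bound, suppose first that $x$ is within $n^{-3}$ of a vector of odd integers. Then $x^TBx\ge\mathrm{OPT}-o(1)$. Otherwise, $\prod_u\phi(x_u)^N\le e^{-n^5}\le e^{-n^2\mathrm{OPT}}$. In both cases the integrand is at most

$$\exp\Big\{-\tfrac12n^2\,\mathrm{OPT}+o(n^2)-\|x\|^2/(2n^2)\Big\}.$$

Hence $\log\mathcal I=-\frac12n^2\,\mathrm{OPT}+o(n^2)$. An estimate of $\log Z_A(0)$ to within $1$ therefore determines the integer $\mathrm{OPT}$. □
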